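# Sharp Exponential Rates for the Output Resolution of Lyapunov Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov solution operator sends a stable vector field $f$ to the solution of $\nabla V\cdot f=-\omega$. We study how the Fourier resolution needed to represent its output, at fixed relative $L^1$ error, grows with the settling time $T$. We consider $C^s$-bounded families, $s\ge2$, of fields that point into a ball and attract it to the origin. We assume uniform local exponential stability and separation of trajectories at exponential rate at most $L$. The resolution is then at most polynomial in $T$ in dimension two, $e^{(L/s+o(1))T}$ in dimension three, and $O(e^{LT})$ in higher dimensions. Examples show that neither $L/s$ nor $L$ can be lowered. For $C^\infty$-bounded families in dimension three, the growth is always subexponential but can exceed any prescribed subexponential function. For such families, exponential growth first occurs in dimension four. The lower bounds cover interpolated grid outputs and yield size bounds for ReLU Fourier Neural Operators with band-limited inputs.

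## I. INTRODUCTION

Operator learning seeks one model that returns a Lyapunov function for every system in a family. Mukherjee, Fitzsimmons, Del Rey Fernández, and Liu [1] proved that the solution of the Lyapunov PDE depends continuously on the data, and related this to the universality of Fourier Neural Operators (FNOs) [2]. Their FNO reaches a relative $L^1$ error below two percent on planar systems with a $64\times64$ grid. As the obstacle in higher dimensions, they name the cost of Fourier transforms at a given resolution $N$. Their theory does not say how large $N$ must be.

The closest quantitative results concern polynomial Lyapunov functions. Peet and Papachristodoulou [3] bounded their degree exponentially in the ratio of the Lipschitz constant to the decay rate. Zhao, Zhao, and Gan [4] proved an exponential lower bound for polynomial systems in dimension at least eight, using a slow variable and a folding flow. Their bound applies to every polynomial Lyapunov function, but it identifies neither the constant in the exponent nor the first dimension with exponential growth. The lower bounds of Lanthaler and Stuart [5] concern worst-case operators in a smoothness class.

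In this paper, we find the exact worst-case exponential rate of $N$, as a function of the settling time, for the operator of [1]. For the $C^s$-bounded stable families with separation rate $L$ defined in Section II, the rate is $0$ in dimension two, $L/s$ in dimension three, and $L$ from dimension four on. Dimension three is special for a dynamical reason. A limit of stable three-dimensional systems cannot be chaotic, since chaos would produce a periodic orbit that survives perturbation. In dimension four, chaos can be removed by an arbitrarily slow drift.

Our tools come from several sources. The three-dimensional estimate combines Yomdin's reparametrization method [6] with the flow version of Katok's theorem [7]–[9]. Klapper and Young [10] used Yomdin's theory in a related way to bound dynamo growth. The planar estimate is akin to known bounds for divergence-free flows [11]. The examples adapt the small, rapid oscillations that show Yomdin's bound to be sharp, and Plykin's attractor [12]. Counting oscillations of a network follows Telgarsky [13].

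## II. PROBLEM FORMULATION

Consider $\dot x=f(x)$ in $\mathbb R^n$, $n\ge2$, with flow $\phi_f^t$. Let $B$ be the closed unit ball and $\|\cdot\|_1$ the norm of $L^1(B)$.

### A. Admissible families of dynamics

**Definition 1.** Let $s\in\{2,3,\dots,\infty\}$ and $L>0$. A family $\mathcal F$ of $C^s$ vector fields is *$(s,L)$-admissible* if it is bounded in $C^j(2B)$ for every finite $j\le s$, and there are $C_0\ge1$, $\alpha>0$, $r_0\in(0,1)$ such that, for all $f\in\mathcal F$ and $t\ge0$:

- **(A1)** $x\cdot f(x)\le-\alpha$ on $\partial B$, and every trajectory from $B$ tends to $0$.
- **(A2)** $f(0)=0$, and $\|D\phi_f^t(x)\|\le C_0e^{-\alpha t}$ for $|x|\le r_0$.
- **(A3)** $\|D\phi_f^t(x)\|\le C_0e^{Lt}$ for $x\in B$.

By (A1), $B$ is positively invariant. The estimate in (A2) holds when the matrices $Df(0)$ lie in a compact set of Hurwitz matrices. Condition (A3) holds when $L$ is a common Lipschitz constant.

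Let $\tau_f(x)$ be the first time at which $|\phi_f^t(x)|\le r_0$. The *settling time* $T(f):=\sup_B\tau_f$ is finite by compactness. For $T\ge1$, put
$$\mathcal F_T:=\{f\in\mathcal F:T(f)\le T\}.$$

### B. The Lyapunov solution operator

Fix a smooth dissipation function $\omega$ that vanishes at $0$ and is positive elsewhere, such as $x^\top Qx$ with $Q\succ0$. The operator of [1] maps $f$ to
$$V_f(x):=\int_0^\infty\omega(\phi_f^t(x))\,dt,$$
which solves $\nabla V\cdot f=-\omega$ with $V(0)=0$.

Throughout, $c,C>0$ may depend on the family, on $\omega$, and on parameters already fixed, but not on $f$, $T$, or the accuracy $\varepsilon$. For $f\in\mathcal F_T$,
$$0\le V_f\le CT\ \text{ on }B,\qquad \|V_f\|_1\ge c.\tag{1}$$
Indeed, (A2) gives $|\phi_f^t(x)|\le C_0e^{-\alpha t}|x|$ for $|x|\le r_0$. Also, a trajectory starting in $|x|\ge1/2$ stays in $|x|\ge1/4$ for a time at least $c$.

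### C. Measures of resolution

Call $p$ an *$\varepsilon$-approximation* of $V$ if $\|V-p\|_1\le\varepsilon\|V\|_1$. This is the error measure used in the experiments of [1].

Let $\mathcal P_N$ be the $2\pi$-periodic trigonometric polynomials of degree at most $N$ in each variable. Let $\mathcal M_K$ be the measurable functions for which every chord of $B$ parallel to $e_1$ splits into at most $K$ intervals of monotonicity. Then $\mathcal P_N\subset\mathcal M_{2N+1}$. Nearest-neighbor, multilinear, and trigonometric interpolants from a grid with $N$ points per axis lie in $\mathcal M_{CN}$, however the grid values were computed.

We use three quantities:

- $N(T,\varepsilon)$ is the least $N\ge1$ such that every $V_f$, $f\in\mathcal F_T$, has an $\varepsilon$-approximation in $\mathcal P_N$.
- $K(T,\varepsilon)$ is defined in the same way with $\mathcal M_K$. Thus $K(T,\varepsilon)\le2N(T,\varepsilon)+1$.
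- $H(T,\varepsilon)$ is the base-two logarithm of the smallest size of a set of functions containing an $\varepsilon$-approximation of every such $V_f$. It counts the bits needed by an arbitrary decoder.

## III. RESOLUTION OF THE LYAPUNOV SOLUTION OPERATOR

### A. Main results

**Theorem 1 (Upper bounds).** *Let $\mathcal F$ be $(s,L)$-admissible and let $\eta>0$. With $L/\infty=0$, set*
$$\Gamma(T):=\begin{cases}T^{10},&n=2,\\ e^{(L/s+\eta)T},&n=3,\\ e^{LT},&n\ge4.\end{cases}$$
*For all $T\ge1$, $f\in\mathcal F_T$, and $\varepsilon\in(0,1)$,*
$$\|\nabla V_f\|_1\le C\,\Gamma(T),\qquad N(T,\varepsilon)\le C\,\Gamma(T)/\varepsilon.$$

**Theorem 2 (Lower bounds).** *Let $L,\eta>0$, and let $\sigma\ge1$ be nondecreasing with $\log\sigma(T)=o(T)$. In each case below, there are an $(s,L)$-admissible family and $\varepsilon_0>0$ such that the bound holds for all large $T$.*

*(a) If $n=3$ and $2\le s<\infty$, then $K(T,\varepsilon_0)\ge e^{(L/s-\eta)T}$.*

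*(b) If $n=3$ and $s=\infty$, then $K(T,\varepsilon_0)\ge\sigma(T)$.*

*(c) If $n\ge4$ and $2\le s\le\infty$, then $K(T,\varepsilon_0)\ge e^{(L-\eta)T}$.*

*All fields in these families are smooth, equal $-x$ near the origin, and have $|x|^2$ as a strict Lyapunov function. In (c), the family lies in a three-dimensional affine space of vector fields.*

The gap between dimensions two and three persists for arbitrary decoders.

**Theorem 3 (Description length).** *If $n=2$, every admissible family satisfies $H(T,\varepsilon)\le C_\varepsilon T^{21}$. If $n=3$ and $L,\eta,\sigma$ are as above, there are an $(s,L)$-admissible family and $\varepsilon_0>0$ such that, for all large $T$,*
$$H(T,\varepsilon_0)\ge\begin{cases}e^{(L/(2s)-\eta)T},&2\le s<\infty,\\ \sigma(T),&s=\infty.\end{cases}$$

An FNO can also be evaluated off its grid. Consider a ReLU FNO of depth $d$ and width $W$ whose input, spectral filters, and biases have degree at most $N$. The coordinates of $x$ may be appended as input channels. Its output $p$ has the form
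$$v_j=\operatorname{ReLU}(A_jv_{j-1}+p_j)\quad(1\le j\le d),\qquad p=a\cdot v_d+p_{d+1}.\tag{2}$$
Here the $A_j$ are matrices with at most $W$ rows, and the components of the $p_j$ lie in $\mathcal P_N$. Each component of $v_0$ is an affine function plus an element of $\mathcal P_N$.

**Corollary 1 (FNO size).** *If every $V_f$, $f\in\mathcal F_T$, has an $\varepsilon$-approximation of the form (2), with coefficients depending arbitrarily on $f$, then $(4WN)^{d+1}\ge K(T,\varepsilon)$. In particular, accuracy $\varepsilon_0$ on the family of Theorem 2(c) requires, for large $T$,*
$$(d+1)\log(4WN)\ge(L-\eta)T.$$

**Remark 1.** The examples share a quadratic Lyapunov function. Their difficulty therefore comes from prescribing $\omega$ and approximating the resulting $V_f$.

We prove Theorem 1 by reducing it to the average stretching of the flow, which we then estimate in dimensions two and three. The remaining results are proved in Section IV.

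### B. Reduction to average stretching

**Lemma 1.** *For $f\in\mathcal F_T$,*
$$\|\nabla V_f\|_1\le C+C\int_0^T\int_{\{x\in B:\,\tau_f(x)>t\}}\|D\phi_f^t(x)\|\,dx\,dt.$$

*Proof.* Write $\tau=\tau_f(x)$. For $t\ge\tau$, (A2) gives
$$\|D\phi_f^t(x)\|\le C_0e^{-\alpha(t-\tau)}\|D\phi_f^\tau(x)\|.$$
Together with (A3), this justifies differentiating $V_f$ under the integral. The variational equation gives $\|D\phi_f^\tau(x)\|\le1+C\int_0^\tau\|D\phi_f^t(x)\|\,dt$. Hence
$$|\nabla V_f(x)|\le C+C\int_0^\tau\|D\phi_f^t(x)\|\,dt.$$
Integrate over $B$. ∎

### C. Polynomial stretching in the plane

**Lemma 2 (Minimum speed).** *If $n=2$, $f\in\mathcal F_T$, and $r_0\le|x_0|\le1$, then $|f(x_0)|\ge cT^{-4}$.*

*Proof.* By (A1), there is $\rho_0>0$ such that $|f|\ge\alpha/2$ on $1-\rho_0\le|x|\le1$. So assume $|x_0|<1-\rho_0$. By (A2), we can take $S=T+C$ with $|\phi_f^S|\le r_0/4$ on $B$.

For $\mu\in\mathbb C$, the equation $\dot u=\mu u+g$ on $[0,S]$ has a solution, linear in $g$, with $\|u\|_\infty\le S\|g\|_\infty$. To obtain it, impose $u(0)=0$ if $\operatorname{Re}\mu\le0$, and $u(S)=0$ otherwise.

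Let $A=Df(x_0)$. Triangularize $A$ unitarily, solve the two scalar equations in turn, and take real parts. This gives a linear right inverse $R$ of $d/dt-A$ on $C([0,S];\mathbb R^2)$ with $\|R\|\le CS^2$.

Put $\rho=c_1S^{-2}$ and consider
$$u\mapsto R\big(f(x_0+u)-Au\big),\qquad\|u\|_\infty\le\rho.$$
The $C^2$ bound shows that its Lipschitz constant is at most $CS^2\rho$. Choose $c_1$ so that this is at most $1/2$ and $\rho\le\min(\rho_0,r_0/2)$.

If $\|R\|\,|f(x_0)|\le\rho/2$, the map sends the ball into itself and has a fixed point $u$. Then $x_0+u(t)$ is a trajectory in $B$ with $|x_0+u(S)|\ge r_0/2$, a contradiction. Thus $|f(x_0)|\ge cS^{-4}\ge cT^{-4}$. ∎

**Lemma 3 (Planar stretching).** *If $n=2$ and $f\in\mathcal F_T$, then*
$$\int_{\{\tau_f>t\}}\|D\phi_f^t\|\,dx\le CT^8(1+t).$$

*Proof.* Fix $x$ with $\tau_f(x)>t$ and a unit vector $\xi_0$. Put
$$F=f(\phi_f^t(x)),\qquad\xi=D\phi_f^t(x)\xi_0,\qquad J_t=\det D\phi_f^t(x)>0.$$
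Up to time $t$, Lemma 2 gives $|F|\ge m:=cT^{-4}$. Write $\xi=aF+\nu$ with $\nu\perp F$.

Both $F$ and $\xi$ solve the variational equation. Hence $\det(F,\xi)=J_t\det(f(x),\xi_0)$, so $|\nu|\le CJ_t/m$. It also follows that $\dot aF+\dot\nu=Df\,\nu$. Since $F\cdot\dot\nu=-\dot F\cdot\nu$,
$$\dot a\,|F|^2=F\cdot Df\,\nu+\nu\cdot Df\,F.$$
Thus $|\dot a|\le CJ_t/m^2$, while $|a(0)|\le1/m$. We obtain
$$\|D\phi_f^t(x)\|\le Cm^{-2}\Big(1+J_t+\int_0^tJ_{t'}\,dt'\Big).$$
Finally, $\int_BJ_t\,dx=|\phi_f^t(B)|\le|B|$ for all $t\ge0$. ∎

### D. Stretching in dimension three

We use the following form of Katok's theorem.

> A $C^{1,1}$ vector field on a closed three-manifold whose flow has positive topological entropy has a nonstationary hyperbolic periodic orbit. The field may have zeros.

For $C^2$ fields, which suffice when $s\ge3$, this follows from [8]. For $C^{1,1}$ fields, take an ergodic measure of positive entropy. It gives no mass to the zeros and is hyperbolic by Ruelle's inequality. Apply [9, Theorem 1.5], and project a periodic orbit of the resulting irreducible Markov flow.

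**Lemma 4 (Limits have zero entropy).** *Let $n=3$, and let $f_*$ belong to the $C^1(2B)$-closure of an admissible family. Then its semiflow on $B$ has zero topological entropy.*

*Proof.* The field $f_*$ is $C^{1,1}$ and points strictly inward on $\partial B$. Outside $B$, interpolate it with $-x$ so that $x\cdot f_*(x)<0$ for $|x|\ge1$. The result extends to $S^3$ with a source at infinity, and all its nonstationary periodic orbits lie in the interior of $B$.

Positive entropy would therefore give a hyperbolic periodic orbit in the interior of $B$. Such an orbit persists under $C^1$-small perturbations. Some member of the family would then violate (A1). ∎

For finite $s$, call a $C^s$ curve $\gamma:[0,1]\to\mathbb R^n$ *$\rho$-small* if $|\gamma^{(j)}|\le\rho$ for $1\le j\le s$. Restrictions to subintervals are always reparametrized affinely by $[0,1]$. The next lemma is Yomdin's [6]; we include the short proof for curves. Constants $C_s$ depend only on $s$ and $n$.

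**Lemma 5 (Reparametrization).** *Let $\gamma$ be $\rho$-small. Suppose that $\rho^{j-1}\|D^jg\|\le\Lambda$ on its image for $1\le j\le s$, where $\Lambda\ge1$. For every $y$, the set $\{|g\circ\gamma-y|\le\rho\}$ is covered by at most $C_s\Lambda^{1/s}$ intervals on which $g\circ\gamma$ is $\rho$-small.*

*Proof.* The chain rule gives $|(g\circ\gamma)^{(s)}|\le C_s\Lambda\rho$. Cut $[0,1]$ into $\lceil(C_s\Lambda)^{1/s}\rceil$ equal parts. On each part, the restricted curve $\tilde\gamma$ satisfies $|\tilde\gamma^{(s)}|\le\rho$. It is therefore within $\rho$ of its Taylor polynomial $P$ of degree $s-1$.

The set $\{|P-y|^2\le4\rho^2\}$ contains the parameters to be covered and has at most $2s$ components. On each component, $|\tilde\gamma-y|\le3\rho$, and the $s$th derivative is still at most $\rho$. The Landau–Kolmogorov inequality bounds the intermediate derivatives by $C_s\rho$. Cutting each component into $\lceil C_s\rceil$ equal parts completes the proof. ∎

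**Lemma 6 (Three-dimensional stretching).** *If $n=3$ and $\eta>0$, then for all $f\in\mathcal F$ and $t\ge0$,*
$$\int_B\|D\phi_f^t\|\,dx\le Ce^{(L/s+2\eta)t}.$$

*Proof.* It suffices to treat finite $s$, since the case $s=\infty$ follows by taking $s$ large and $\eta$ smaller. Choose $t_0$ so large that $\Lambda:=C_0e^{Lt_0}$ satisfies
$$C_s\Lambda^{1/s}\le e^{(L/s+\eta)t_0}.$$
The maps $g=\phi_f^{t_0}$ are bounded in $C^s(B)$. By (A3), one small $\rho$ makes all of them satisfy the hypothesis of Lemma 5 on $B$.

Fix $f_*$ in the $C^1$-closure of $\mathcal F$, and put $g_*=\phi_{f_*}^{t_0}$. By Lemma 4, there are an integer $q\ge1$ and at most $e^{\eta t_0q}$ sequences of length $q$ such that every $g_*$-orbit segment of that length in $B$ stays within $\rho/2$ of one of them. For $f$ near $f_*$, the same sequences work for $g$ with distance $\rho$. Concatenating them gives at most $e^{\eta t_0qm}$ sequences that follow all $g$-orbit segments of length $qm$ within $\rho$.

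Cut a chord of $B$ parallel to $e_i$ into $\lceil2/\rho\rceil$ curves that are $\rho$-small. For each sequence, apply Lemma 5 successively $qm$ times, with the terms of the sequence as centers. The chord is then covered by at most $Ce^{(L/s+2\eta)t_0qm}$ intervals, each with an image under $g^{qm}$ of length at most $\rho$. Hence
$$\int_{\rm chord}|\partial_ig^{qm}|\le Ce^{(L/s+2\eta)t_0qm}.$$

Fubini's theorem gives the claim at the times $t_0qm$, and (A3) covers the times between them. The estimate is uniform for $f$ near $f_*$. By Arzelà–Ascoli, finitely many such neighborhoods cover $\mathcal F$. ∎

### E. Proof of Theorem 1

Insert Lemma 3, Lemma 6 with $\eta/2$, or (A3) into Lemma 1. This gives the gradient bound.

Extend $V_f$ to a function compactly supported in $(-\pi,\pi)^n$ with comparable $W^{1,1}$ norm. Jackson's inequality in $L^1$ gives $p\in\mathcal P_N$ with
$$\|V_f-p\|_1\le\frac CN\big(\|V_f\|_1+\|\nabla V_f\|_1\big).$$
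The bound on $N(T,\varepsilon)$ follows from (1). ∎

## IV. EXTREMAL EXAMPLES

In each example, the radius decreases slowly and acts as a clock while the direction is stirred. A change of speed then records the final direction in the value of $V_f$.

Fix $\theta\in(0,1)$, later taken close to $1$, and put $S=\theta T$. Fix a smooth nonincreasing cutoff $\zeta:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and supported in $[0,1)$, with
$$|r\zeta'(r)|\le1/\theta-1.\tag{3}$$
Such a cutoff exists because $\int_0^1dr/r$ diverges.

### A. From stirring to Lyapunov functions

A *protocol* of duration $S$ is a smooth field $Y(z,y)$, $y\in\mathbb R^{n-1}$, supported in $[0,1]\times\{|y|\le1\}$. Let $\Phi_{t,t'}$ be the transition maps of $\dot y=Y(t/S,y)$, and put $\Phi=\Phi_{S,0}$. A collection of protocols is *$(s,L)$-bounded* if it is bounded in $C^j$ for every finite $j\le s$ and, uniformly over the collection,
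$$\|D\Phi_{t,t'}\|\le Ce^{L(t-t')},\qquad t\ge t'.\tag{4}$$

On the half-space $x_n>0$, we use the coordinates $r=|x|$ and $y=(x_1,\dots,x_{n-1})/x_n$.

**Lemma 7 (Realization).** *Fix an $(s,L)$-bounded collection and a smooth function $\psi$ supported in $|y|\le1$. There are $\kappa>0$ and an $(s,L)$-admissible family such that each protocol of sufficiently large duration $S=\theta T$ yields $f^0,f^1\in\mathcal F_T$ with*
$$V_{f^1}(x)-V_{f^0}(x)=\kappa S\,\psi(\Phi(y))\qquad(x_n>0,\ 1/2\le r\le1).\tag{5}$$
*These fields equal $-x$ near $0$, and $r$ strictly decreases along their nonzero trajectories.*

*Proof.* Take $r_0=1/8$ and $\ell\in(\theta/4,1/4)$. Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $(1/8,1)$, and equal to $1$ exactly on $[1/4,1/2]$. Define $f^0$ by
$$\dot r=-v(r),\qquad v(r)=(1-\beta(r))r+\beta(r)\frac\ell S,\qquad\dot y=Y\Big(\frac{1/2-r}{\ell},y\Big).$$
Outside the cone $\{x_n>0,\ |y|\le1\}$, the motion is purely radial.

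Choose a smooth $\chi\ge0$ supported in $(1/4,1/2-\ell)$ with $\int\chi=\ell$. For small $\kappa>0$, put
$$f^1=\frac{f^0}{1+\kappa\chi(r)\psi(y)/\omega(x)},$$
where the denominator is $1$ off the support of $\chi\psi$. Let $\mathcal F$ consist of these fields for large $S$. The derivative bounds, (A1), and (A2) are immediate.

*The difference.* Take a trajectory of $f^0$ starting at $r\ge1/2$. It runs the whole protocol as $r$ falls from $1/2$ to $1/2-\ell$. It then crosses the support of $\chi$ at speed $\ell/S$, with direction fixed at $\Phi(y)$. Changing time in the integral for $V_{f^1}$ gives
$$V_{f^1}-V_{f^0}=\kappa\int_0^\infty\chi(r(t))\psi(y(t))\,dt=\kappa S\,\psi(\Phi(y)).$$

*The settling time.* For large $S$, the function $\ell/(Sv)$ is at most $1$ on $[1/8,1]$. It converges pointwise to the indicator of $[1/4,1/2]$. Therefore
$$T(f^0)=\int_{1/8}^1\frac{dr}{v(r)}=\frac S{4\ell}+o(S).$$
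Also $T(f^1)\le(1+C\kappa)T(f^0)$. Since $4\ell>\theta$, both are at most $T$ when $\kappa$ is small and $S$ is large.

*Condition (A3).* Only $1/8\le r\le1$ matters, and there $v'\ge-|\beta'|$. On the compact set $\{|\beta'|\ge L/2\}$ we have $\beta<1$, hence $v\ge c$. A trajectory thus spends bounded time in that set, and
$$\frac{\partial r(t)}{\partial r(0)}=\exp\Big(-\int_0^tv'(r(t'))\,dt'\Big)\le Ce^{Lt/2}.$$
This proves (A3) for $f^0$ outside the cone. Inside it, the coordinates $(r,y)$ have bounded distortion. Estimate (4) bounds $\partial y(t)/\partial y(0)$, and variation of constants gives
$$\Big|\frac{\partial y(t)}{\partial r(0)}\Big|\le C\int_0^te^{L(t-t')}e^{Lt'/2}\,dt'\le Ce^{Lt}.$$

The field $f^1$ differs from $f^0$ only in the shell $1/4<r<1/2-\ell$. A trajectory crosses this shell at most once, in time $O(S)$, and there $\|Df^1\|=O(1/S)$. The crossing changes the bound by a constant factor. ∎

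**Lemma 8 (Oscillation forces resolution).** *In Lemma 7, put $\Psi=\psi\circ\Phi$ and fix $c_0>0$. There are $\varepsilon_0,c>0$ with the following property. If a protocol of large duration $\theta T$ and a number $0<h\le1/20$ satisfy*
$$\int_{|y|\le1}|\Psi(y+h'e_1)-\Psi(y)|\,dy\ge c_0\quad\text{for all }h'\in[h,2h],\tag{6}$$
*then $K(T,\varepsilon_0)\ge c/h$.*

*Proof.* Let $\Delta(u)=\int_{B\cap(B-he_1)}|u(x+he_1)-u(x)|\,dx$. Suppose that $p\in\mathcal M_K$ is an $\varepsilon$-approximation of $V_f$, with $f\in\mathcal F_T$. Truncate $p$ to the range $[0,CT]$ in (1). This does not increase the error, and the truncated function has variation at most $CKT$ on each chord parallel to $e_1$. Hence
$$\Delta(V_f)\le CT(\varepsilon+Kh).$$

Now take $x=x_n(y,1)$ with $|y|\le1$ and $1/2\le x_n\le2/3$. Both $x$ and $x+he_1$ lie in the region of (5). The shift in $y$ is $(h/x_n)e_1$, and $dx=x_n^{n-1}\,dy\,dx_n$. Thus (6) gives $\Delta(V_{f^1}-V_{f^0})\ge cT$.

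It follows that $\varepsilon+hK(T,\varepsilon)\ge c$. Take $\varepsilon_0=c/2$. ∎

### B. Proof of Theorem 2(a) and (b)

Let $n=3$ and fix $k\ge1$. The protocol compresses one coordinate, adds a small rapid oscillation to it, and expands it again. Each expansion also compresses the other coordinate for the next round. In this way, $k$ rounds need only $k+1$ long time intervals.

*The protocol.* Write $y=\rho\xi$, with $\rho$ so small that $\zeta(|y|)=1$ on the square $Q=\{|\xi_1|,|\xi_2|\le k+2\}$. Choose nonnegative smooth bumps
$$\chi_0,\tilde\chi_1,\chi_1,\dots,\tilde\chi_k,\chi_k$$
with disjoint supports in $(0,1)$, in this order. Require $\chi_j\le1$, $\int\chi_j=\theta/(k+1)$, and $\int\tilde\chi_j=1$. Put
$$\delta=e^{-\theta^2LS/(k+1)},\qquad E_0=\operatorname{diag}(0,-1),\qquad E_j=(-1)^j\operatorname{diag}(1,-1)\quad(j\ge1).$$

Let $M=M(T)$ be a positive integer, and let $w$ be smooth with $|w|\le1$ and bounded derivatives. Set $R_j(\xi)=(0,w(M\xi_1))$ for odd $j$ and $R_j(\xi)=(w(M\xi_2),0)$ for even $j$. In the coordinates $\xi$, define
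$$Y=\zeta(\rho|\xi|)\Big[\theta L\sum_{j=0}^k\chi_j(z)E_j\xi+\frac\delta S\sum_{j=1}^k\tilde\chi_j(z)R_j(\xi)\Big].$$

Suppose that
$$\delta M^j\text{ is bounded in }T\text{ for every finite }j\le s.\tag{7}$$
Then the required $C^j$ bounds hold. By (3), $\|D_yY\|\le L$ on the supports of the $\chi_j$. On the supports of the $\tilde\chi_j$, this norm is $O(1/S)$. The collection is therefore $(s,L)$-bounded for large $S$.

Start at $\xi=(u_0,u_{-1})\in[0,2]^2$ and define
$$u_{j+1}=u_{j-1}+w(Mu_j).\tag{8}$$
The successive bumps move the point as follows:
$$(u_0,u_{-1})\to(u_0,\delta u_{-1})\to(u_0,\delta u_1)\to(\delta u_0,u_1)\to(\delta u_2,u_1)\to(u_2,\delta u_1)\to\cdots.$$
The trajectory stays in $Q$, because $|u_j|\le k+2$ and each coordinate is monotone during each step. At the end, one coordinate equals $u_k$. Choose $\psi$ equal to that coordinate on $Q$, so that $\Psi=u_k$.

*The oscillation.* Put $\gamma=1/(8k)$. Take $w$ to be $1$-periodic with $w(u)=u$ for $|u|\le1/2-\gamma$.

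Recurrence (8) preserves area on $\mathbb R^2/\mathbb Z^2$. For a uniformly distributed starting point in $[0,1]^2$, each $Mu_j$ is therefore uniform modulo one. On a set of area at least $1-4k\gamma=1/2$, all of $Mu_0,\dots,Mu_{k-1}$ lie within $1/2-2\gamma$ of an integer.

Take a point in this set. Increase $u_0$ by $d_0\in[h_0,2h_0]$, where $h_0=\gamma(M+1)^{-k}/2$. Let $d_j$ be the resulting change in $u_j$, so that $d_{-1}=0$. As long as $0\le Md_j\le\gamma$, both arguments of $w$ lie in one linear piece, and
$$d_{j+1}=d_{j-1}+Md_j.$$
By induction, $M^jd_0\le d_j\le(M+1)^jd_0$ for $0\le j\le k$. The upper bound ensures $Md_j\le\gamma$ at each step $j<k$. In particular, $d_k\ge\gamma2^{-k-1}$.

Thus (6) holds with $h=\rho h_0$ and with $c_0$ independent of $T$. Lemma 8 gives
$$K(T,\varepsilon_0)\ge cM^k.$$

For (a), take $M=\lfloor\delta^{-1/s}\rfloor$. Then (7) holds, and
$$K(T,\varepsilon_0)\ge c\exp\Big(\theta^3\frac k{k+1}\frac LsT\Big).$$
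Choose $k$ large and $\theta$ close to $1$.

For (b), take $k=1$ and $M=\lceil T\sigma(T)\rceil$. Since $M=e^{o(T)}$, condition (7) holds for every $j$. Also $cM\ge\sigma(T)$ for large $T$. ∎

### C. Proof of Theorem 2(c)

We need a fixed flow that produces oscillation on an open set at nearly its maximal separation rate. We build it from a toral automorphism in four steps.

*Step 1: a map of the torus.* Let
$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad\lambda=3+2\sqrt2,\qquad\rho=\frac1{100}.$$
The eigenvalues of $A$ are $\lambda^{\pm1}$, and $A$ fixes the four half-integer points of $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Around each of these points, use orthonormal coordinates $(u,v)$ in which $A(u,v)=(\lambda u,v/\lambda)$.

Let $G_0$ be the time-one map of the field given near each of the four points by
$$2\log\lambda\;\zeta(|(u,v)|/\rho)\,v\,\partial_v,$$
and equal to zero elsewhere. Put $g_0=A\circ G_0$. Since $\zeta$ is nonincreasing, $\partial_v(\zeta v)\le1$. Thus $Dg_0$ is triangular, with one diagonal entry $\lambda$ and the other in $(0,\lambda]$. Moreover, $g_0-A$ points in the stable direction and has length at most $\rho/\lambda$. Consequently, for $k\ge0$,
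$$\|Dg_0^k\|\le C(1+k)\lambda^k,\qquad\operatorname{dist}(g_0^kq,A^kq)\le\rho\sum_{j\ge1}\lambda^{-j}\le\rho.\tag{9}$$

Near the four points, $g_0$ is multiplication by $\lambda$. Let $\Omega$ be a union of four open discs of small radius $\rho_1$ on which this holds. Let $G_1$ be the time-one map of
$$-\log\lambda\;\zeta(|(u,v)|/\rho_1)\,(u\partial_u+v\partial_v),$$
and put $g=g_0\circ G_1$. Then $g$ is the identity near the four points, equals $g_0$ off $\Omega$, and commutes with $q\mapsto-q$.

The field defining $G_1$ has a symmetric Jacobian, whose eigenvalues are at most $(1/\theta-1)\log\lambda$ by (3). Hence $\|Dg\|\le\lambda^{1/\theta}$ on $\Omega$. Since $g(\Omega)\supset\Omega$, an orbit outside $\Omega$ never enters it. Together with (9), this gives
$$\|Dg^k\|\le C\lambda^{k/\theta}.\tag{10}$$

*Step 2: a map of the plane.* The Weierstrass function $\wp$ identifies $\mathbb T^2/\{\pm1\}$ with the Riemann sphere. It is a local diffeomorphism away from the four points and sends $0$ to infinity. So $g$ descends to a compactly supported smooth diffeomorphism $P$ of $\mathbb R^2$.

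Remove small discs about the four points on which $g$ is the identity. On the remaining compact invariant set, $\wp$ has bounded distortion. Hence $P$ also satisfies (10).

By Smale's theorem [14], a smooth diffeomorphism of a disc that is the identity near the boundary is smoothly isotopic to the identity through such maps. Thus $P$ is the time-one map of a smooth $1$-periodic field $U(\vartheta,\cdot)$ supported in a fixed disc. We may assume that $U=0$ for $\vartheta$ near $0$.

*Step 3: an autonomous flow.* On $\mathbb R/\mathbb Z\times\mathbb R^2\times\mathbb R^{n-4}$, with coordinates $(\vartheta,b,\xi)$, define the compactly supported field
$$X=\zeta(|\xi|)\big[\zeta(|b|/R)\,\partial_\vartheta+U(\vartheta,b)\big].$$
Here $R$ is so large that $\zeta(|b|/R)=1$ on the disc supporting $U$. The variable $\xi$ is omitted when $n=4$.

Over that disc, the flow of $X$ is the suspension of $P$, run for time $\zeta(|\xi|)t\le t$. Elsewhere it only translates $\vartheta$. Differentiating the cutoffs contributes $O(t)$, so
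$$\|D\phi_X^t\|\le C\lambda^{t/\theta}.\tag{11}$$

The function $\cos2\pi q_1$ is even, so it descends smoothly near $\wp(\mathbb T^2\setminus\Omega)$. Choose a smooth compactly supported $\psi$ with
$$\psi(\vartheta,\wp(q),\xi)=\cos2\pi q_1\qquad(q\notin\Omega,\ |\xi|\le1).$$

Embed the phase space of $X$ in $\mathbb R^{n-1}$ as a tubular neighborhood of a circle, and fix $q_*\notin\overline\Omega$. A local diffeomorphism of Euclidean space agrees near any point with a global one, as one sees by cutting off its nonlinear part. We may therefore compose the embedding with a diffeomorphism and a dilation so that

- the supports of $X$ and $\psi$ lie in $|y|<1$, and
- $y=\rho_2(q-q_*,\vartheta,\xi)$ near $y=0$, for some $\rho_2>0$.

Estimate (11) is preserved, with a new constant.

*Step 4: the protocol.* Let $\chi$ be a smooth bump in $(0,1)$ with $0\le\chi\le1$ and $\int\chi=\theta$. Put
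$$k=\Big\lfloor\frac{\theta^2LS}{\log\lambda}\Big\rfloor,\qquad Y(z,y)=\frac k{\theta S}\chi(z)X(y).$$
Since $k/(\theta S)\le\theta L/\log\lambda$, estimate (11) gives (4). The collection is $(\infty,L)$-bounded, and $\Phi=\phi_X^k$.

Let $(m_k,m_k')$ be the first row of $A^k$, so that $m_k\ge c\lambda^k$. On a fixed small cube about $y=0$, the map $\Phi$ sends $(\vartheta,\wp(q),\xi)$ to $(\vartheta,\wp(g_0^kq),\xi)$. By (9),
$$|\Psi(y)-\cos\varphi|\le2\pi\rho,\qquad\varphi:=2\pi(m_kq_1+m_k'q_2).$$

Take $h=\rho_2/(3m_k)$. Shifting $y_1$ by $h'\in[h,2h]$ increases $\varphi$ by some $a\in[2\pi/3,4\pi/3]$. Hence, on a slightly smaller cube and for large $k$,
$$|\Psi(y+h'e_1)-\Psi(y)|\ge\sqrt3\,|\sin(\varphi+a/2)|-4\pi\rho.$$
The mean of the right side tends to $2\sqrt3/\pi-4\pi\rho>0.9$, uniformly in $a$. So (6) holds, and Lemma 8 gives
$$K(T,\varepsilon_0)\ge c\lambda^k\ge ce^{\theta^3LT}.$$
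Choose $\theta$ close to $1$. The family is admissible for $s=\infty$, hence for every $s$.

Finally, the fields from Lemma 7 have the form
$$f^i=F_0+\frac1SF_1+\frac kSF_2+\frac iSF_3,\qquad i\in\{0,1\},$$
with fixed smooth fields $F_0,\dots,F_3$. They therefore lie in a three-dimensional affine space. ∎

### D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $n=2$, and extend $V_f$ as in Section III-E. Average it over squares of side $c\varepsilon T^{-10}$, and round the averages to multiples of $c\varepsilon$. By Poincaré's inequality, Theorem 1, and (1), this gives an $\varepsilon$-approximation. There are $O_\varepsilon(T^{20})$ averages, each bounded polynomially in $T$. Hence $H(T,\varepsilon)\le C_\varepsilon T^{21}$.

Let $n=3$. Use the protocol of Section IV-B with $k=1$ and the same two choices of $M$. Include all the profiles
$$w_\nu(u)=\sum_{i=0}^{M-1}\nu_i\,w_*(u-i),\qquad\nu\in\{0,1\}^M,$$
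where $w_*$ is a fixed nonzero smooth bump in $(0,1)$ with $|w_*|\le1$. These profiles have uniformly bounded derivatives, so Lemma 7 applies. Moreover, $\Psi_\nu=\xi_2+w_\nu(M\xi_1)$ on $[0,1]^2$.

For $M\ge8$, the Varshamov–Gilbert bound [15, Lemma 2.9] gives at least $2^{M/8}$ words at pairwise Hamming distance at least $M/8$. By (5), the corresponding differences $V_{f_\nu^1}-V_{f_\nu^0}$ are pairwise at least $cT$ apart in $L^1(B)$.

By (1), when $\varepsilon_0$ is small, no ordered pair of functions can $\varepsilon_0$-approximate $(V_{f^0_\nu},V_{f^1_\nu})$ for two of these words. Thus $2H(T,\varepsilon_0)\ge M/8$. Substitute $M=\lfloor e^{\theta^3LT/(2s)}\rfloor$ with $\theta$ close to $1$, or $M=\lceil T\sigma(T)\rceil$. ∎

*Proof of Corollary 1.* Restrict (2) to a chord parallel to $e_1$. The derivative of an affine function plus an element of $\mathcal P_N$ either vanishes identically or has at most $2N$ zeros on the chord. Such a function has at most $2N+1$ monotone pieces and at most $2N+1$ sign changes.

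Suppose that all channels of $v_{j-1}$ have this form on an interval. Then all channels of $v_j$ have this form on each of at most $1+W(2N+1)\le4WN$ subintervals. By induction, $p$ has at most $(2N+1)(4WN)^d\le(4WN)^{d+1}$ monotone pieces. ∎

## V. CONCLUSION

For $(s,L)$-admissible families, the worst-case exponential rate of the output resolution is $0$ in the plane, $L/s$ in dimension three, and $L$ in every higher dimension. Raising the dimension therefore changes the number of modes needed along each axis, in addition to the number of axes.

The upper bounds concern the representation of the output. They do not bound the input resolution or the size of a network that computes it. The planar power $T^{10}$ is not optimized, and we do not claim that the rate $L/(2s)$ in Theorem 3 is sharp. Corollary 1 leaves room for networks whose depth grows linearly with the settling time.

Since the hard examples have a common quadratic Lyapunov function, a natural next question is how much resolution can be saved by learning the dissipation function together with $V$.
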